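# The Exact Kernelization Exponent of Concise Hypersphere Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Eiben, Ganian, Kanj, Ordyniak and Szeider showed that separating red from blue binary vectors by a Hamming ball is fixed-parameter tractable when each data vector has at most $\Delta$ ones and the center has at most $k$ ones. We determine how far this result can be strengthened to a preprocessing guarantee. Fix $\Delta\ge2$ and let $\kappa=\max\{\Delta,\lfloor\Delta^2/4\rfloor\}$. We prove that the problem has no compression to $O(k^{\kappa-\varepsilon})$ bits unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, and that an equivalent subset of $O(k^\kappa)$ training vectors can be found in polynomial time. Under the same assumption, the optimal number of features in a kernel is $k^{\Delta/4+O(1)}$. Our arguments also give the optimal worst-case exponent in the Min Ones kernelization theorem of Kratsch and Wahlström: for arity $\rho$, it is $\rho(\rho-1)$.

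## 1 Introduction

A hypersphere explains a labeling of binary data by a center and a radius: a vector is blue exactly when it lies within that Hamming distance of the center. The explanation is easy to read if the center has few ones. Eiben et al. (2023) studied the complexity of finding such explanations in terms of two parameters. The *data conciseness* $\Delta$ bounds the number of ones in each training vector, and the *explanation conciseness* $k$ bounds the number of ones in the center. They proved that the problem is hard for each parameter alone, and solved it in time $O(\Delta^k|V|d)$ for a set $V$ of $d$-dimensional vectors.

In this article we ask how much of the training data has to be retained for this task. Formally, we ask for the smallest *kernel*, an equivalent instance computed in polynomial time whose size is bounded in terms of the parameters.

For fixed $\Delta$, earlier work leaves a wide gap. Eiben et al. give a reduction from $\Delta$-Hitting Set, so the exponent of $k$ is at least $\Delta$ by Dell and van Melkebeek (2014). On the other side, the problem is a disjunction of $2\Delta$ Min Ones instances, for which the theorem of Kratsch and Wahlström (2010) gives exponent at most $\Delta(\Delta+1)$. The $\Delta^k$ algorithm closely resembles the search tree for $\Delta$-Hitting Set, so one might expect the answer to be $\Delta$. This turns out to be true only for $\Delta\le4$.

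**Contributions.** We show that the optimal exponent is
$$\kappa(\Delta)=\max\{\Delta,\lfloor\Delta^2/4\rfloor\}.$$
For $\Delta=2,\dots,8$, its values are $2,3,4,6,9,12,16$.

The lower bound comes from the interaction of the two colors. At a suitable radius, a blue vector can force one coordinate of the center to record a combination of about $\Delta/2$ choices. A red vector can then forbid a combination of about $\Delta/2$ such coordinates. One red vector thus constrains about $\Delta^2/4$ choices, while the center remains concise. For $\Delta\ge4$, the bound holds even if one only needs to distinguish data with a concise explanation from data that no hypersphere separates.

The matching kernel only deletes training vectors and unused coordinates. It preserves all inclusion-minimal centers with at most $k$ ones. An explicit example shows, without any complexity assumption, that it keeps the optimal number of vectors up to a constant factor.

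We then consider kernels that may re-encode the data, and determine the exponent of their dimension up to an additive constant. Finally, we extend the kernel to all *mergeable* constraint languages. Kratsch and Wahlström showed that these are exactly the languages whose Min Ones problem, if NP-hard, has a polynomial kernel (unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$). Table 1 collects the bounds.

| Quantity | Achievable | Not achievable |
|---|---|---|
| Bits | $O(k^\kappa\log k)$ (Thm 9) | $O(k^{\kappa-\varepsilon})$ (Thm 3) |
| Training vectors kept | $O(k^\kappa)$ (Thm 9) | $o(k^\kappa)$ (Thm 8) |
| Dimension, $\Delta\ge3$ | $O(k^{\Delta/4+4})$ (Thm 14) | $O(k^{\kappa/\Delta-\varepsilon})$ (Thm 14) |
| Bits for mergeable Min Ones of arity $\rho$, worst case | $O(k^{\rho(\rho-1)}\log k)$ (Thm 15) | $O(k^{\rho(\rho-1)-\varepsilon})$ (Thm 15) |

*Table 1. Bounds for fixed $\Delta,\rho\ge2$. The lower bound in the second row is unconditional. The others assume $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$.*

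**Related Work.** We know of no earlier study of kernelization for hypersphere classification. The closest result is the kernel of Kratsch and Wahlström (2010) for mergeable languages of arity $\rho$. It has $O(k^{\rho+1})$ variables and hence $O(k^{\rho(\rho+1)})$ constraints. The best earlier lower bound we know for these languages is the exponent $\rho$ inherited from Hitting Set.

Our kernels use the argument behind the sunflower lemma of Erdős and Rado (1960), in Kratsch and Wahlström's version for tuples. We stop that argument one level early, which is related to the way Abu-Khzam (2010) saves a factor of $k$ in the number of elements for Hitting Set.

Our lower bound uses the weak-composition framework (Dell and van Melkebeek, 2014; Dell and Marx, 2012; Hermelin and Wu, 2012), including its usual device of selecting an input by the digits of its index. Quadratic exponents were previously obtained by Cygan, Grandoni and Hermelin (2017) for Dominating Set on graphs of bounded degeneracy, and our two-level selection is similar in spirit.

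Sheng and Xiao (2026) recently showed that the number of elements in a $\Delta$-Hitting Set kernel can have an exponent independent of $\Delta$. Theorem 14 shows that this fails for hypersphere classification. Its upper bound adapts their encoding.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Throughout, $k\ge1$. The number $\Delta$ and all clause widths and arities are constants, on which the $O$-notation may depend.

**Problem Definition and Terminology.** We identify a binary vector with the set of coordinates where it is one. A *data set* $V$ is the disjoint union of a set $V_B$ of blue vectors and a set $V_R$ of red vectors. We assume that both are nonempty, as the other cases are trivial. A set $C$ of coordinates is a *center* of $V$ if some Hamming ball around $C$ contains all blue vectors and no red vector.

> **EC-BHC$_\Delta$**
>
> *Input:* A data set $V$ with $|v|\le\Delta$ for all $v\in V$, and an integer $k$, the parameter.
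>
> *Question:* Does $V$ have a center of size at most $k$?

This is the problem EC-BHC of Eiben et al., with $\mathsf{dcon}\le\Delta$ and $\mathsf{econ}=k$ in their notation.

The distance between $v$ and $C$ is $|C|-s_C(v)$, where
$$s_C(v)=2|v\cap C|-|v|.$$
Hence, as they observed, $C$ is a center if and only if $s_C$ is larger on every blue vector than on every red vector.

**Constraint Satisfaction Problems.** We identify a Boolean assignment with its set of true variables, and call a satisfying assignment a *model*. A *positive clause* is a set $P$ of variables and is satisfied by $H$ if $H\cap P\ne\emptyset$. A *negative clause* is a set $Q$ and is satisfied by $H$ if $Q\not\subseteq H$. An *$(a,b)$-formula* is a conjunction of positive clauses of size at most $a$ and negative clauses of size at most $b$.

An instance of *$q$-CSP* has $m$ variables, each with an explicitly listed domain of size $D\ge2$. An *atom* is a pair $(X,\alpha)$ of a variable and a value. The instance also lists *nogoods*, which are nonempty sets of at most $q$ atoms. A solution chooses one atom per variable so that no nogood consists entirely of chosen atoms.

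**Kernelization.** A *compression* of size $f(k)$ is a polynomial-time many-one reduction to an arbitrary fixed language whose outputs have at most $f(k)$ bits. It is a *kernel* if the target is the problem itself. We use the following two results.

**Proposition 1** (Dell and van Melkebeek, 2014; Bodlaender, Jansen and Kratsch, 2014). *Let $\Pi$ be a parameterized problem and let $q\ge1$. Suppose that a polynomial-time algorithm maps any $t$ graphs on vertex set $[n]$ to an instance of $\Pi$ with parameter $O(t^{1/q}n^{O(1)})$ that is a yes-instance exactly when one of the graphs is 3-colorable. Then $\Pi$ has no compression of size $O(k^{q-\varepsilon})$ for any $\varepsilon>0$, unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

**Proposition 2** (Dell and van Melkebeek, 2014). *For $\Delta\ge2$ and $\varepsilon>0$, $\Delta$-Hitting Set parameterized by the solution size $k$ has no compression of size $O(k^{\Delta-\varepsilon})$, unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

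A recent preprint of Fomin and Golovach (2026) strengthens the conclusion of both propositions to $\mathsf{NP}=\mathsf{coNP}$. With their result, all our conditional bounds hold under $\mathsf{NP}\ne\mathsf{coNP}$.

## 3 Compression Lower Bounds for EC-BHC

The main result of this section is the following.

**Theorem 3.** *Let $\Delta\ge2$ and $\varepsilon>0$. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, EC-BHC$_\Delta$ has no compression of size $O(k^{\kappa(\Delta)-\varepsilon})$, even if every vector has exactly $\Delta$ ones. For $\Delta\ge4$, this holds even for compressions that need only be correct when $V$ has a center of size at most $k$ or has no center at all.*

We first express formulas as data sets. A gadget of $\Delta+1$ vectors supplies constant coordinates and fixes the threshold between the colors.

**Lemma 4.** *Let $a,b\ge1$ and $a+b=\Delta+1$. Let $\varphi$ be an $(a,b)$-formula on a variable set $U$, with no empty clause and with no variable forming both a positive and a negative unit clause. Let $T$ and $F$ be disjoint sets of new coordinates, with $|T|=b$ and $|F|=a$. In polynomial time one can construct a data set on $U\cup T\cup F$ whose vectors all have size $\Delta$ and whose centers are exactly the sets $H\cup T$ with $H$ a model of $\varphi$.*

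*Proof.* Put $Z=T\cup F$ and create the following vectors.

- For each $f\in F$, create the blue vector $Z\setminus\{f\}$.
- For each $t\in T$, create the red vector $Z\setminus\{t\}$.
- For each positive clause $P$, create a blue vector consisting of $P$, the first $b-1$ elements of $T$, and the first $a-|P|$ elements of $F$.
- For each negative clause $Q$, create a red vector consisting of $Q$, the first $b-|Q|$ elements of $T$, and the first $a-1$ elements of $F$.

Every vector has size $a+b-1=\Delta$. A blue and a red vector could coincide only if they came from clauses $P=Q$ of size one, which is excluded.

Since all vectors have the same size, $C$ is a center exactly when it has a larger intersection with every blue vector than with every red one. For the pair $Z\setminus\{f\}$ and $Z\setminus\{t\}$, this says that $t\in C$ and $f\notin C$. Thus every center satisfies $C\cap Z=T$.

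Given $C\cap Z=T$, vectors of the first kind meet $C$ in $b$ coordinates and vectors of the second kind meet it in $b-1$. So $C$ is a center if and only if it meets each blue vector at least $b$ times and each red vector at most $b-1$ times. For a positive clause, this condition is $|C\cap P|+b-1\ge b$. For a negative clause, it is $|C\cap Q|+b-|Q|\le b-1$. In both cases it says that $C\cap U$ satisfies the clause. ∎

The next lemma is where the two widths multiply. The important point is that the size of the model is only linear in $D$.

**Lemma 5.** *Let $a\ge3$, $b\ge2$ and $q=(a-1)b$. From an instance $J$ of $q$-CSP, one can construct in polynomial time an $(a,b)$-formula $\varphi_J$, with no empty clause and no positive unit clause, such that:*

1. *if $J$ has a solution, then $\varphi_J$ has a model of size at most $w=2mD+m^{a-1}$;*
2. *if $J$ has no solution, then $\varphi_J$ has no model.*

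*Proof.* Identify each domain with $[D]$. The formula has three parts.

*Selection.* For each atom $e$, introduce variables $z_e$ and $x_e$ and the negative clause $\{z_e,x_e\}$. For each CSP variable $X$ and each $\alpha\in[D-1]$, introduce variables $u_{X,\alpha}$ and $u'_{X,\alpha}$ and the negative clause $\{u_{X,\alpha},u'_{X,\alpha}\}$. For each $\alpha\in[D]$, add the positive clause
$$\{u'_{X,\alpha-1},\ z_{(X,\alpha)},\ u_{X,\alpha}\},\tag{1}$$
omitting the undefined variables $u'_{X,0}$ and $u_{X,D}$.

*Recording.* For each nonempty set $S$ of at most $a-1$ atoms, introduce a variable $y_S$ and the positive clause
$$\{y_S\}\cup\{x_e: e\in S\}.\tag{2}$$

*Testing.* Partition each nogood into nonempty sets $S_1,\dots,S_\ell$ of size at most $a-1$, where $\ell\le b$. Add the negative clause
$$\{y_{S_1},\dots,y_{S_\ell}\}.\tag{3}$$

Suppose that $J$ has a solution, and let $A$ be its set of $m$ atoms. Make $z_e$ true for $e\in A$, make $x_e$ true for $e\notin A$, and make $y_S$ true for $S\subseteq A$. For each $(X,\alpha^*)\in A$, make $u_{X,\alpha}$ true for $\alpha<\alpha^*$ and $u'_{X,\alpha}$ true for $\alpha\ge\alpha^*$. All other variables are false.

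This satisfies the selection and recording clauses. It also satisfies (3), because $A$ contains no nogood. The number of true variables is
$$mD+m(D-1)+\sum_{i=1}^{a-1}\binom mi\le w.$$

Conversely, take any model of $\varphi_J$ and fix $X$. Each of the $D-1$ pairs $\{u_{X,\alpha},u'_{X,\alpha}\}$ contains at most one true variable, and so satisfies at most one of the $D$ clauses (1). Hence some $z_{(X,\alpha)}$ is true. Choose one such atom for each $X$, and let $A$ be the set of chosen atoms.

For every $e\in A$, the variable $x_e$ is false. By (2), $y_S$ is therefore true whenever $S\subseteq A$. If $A$ contained a nogood, its clause (3) would be violated. So $A$ is a solution. ∎

**Lemma 6.** *Let $a\ge3$, $q\ge2$ and $\varepsilon>0$. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, $q$-CSP parameterized by $w=2mD+m^{a-1}$ has no compression of size $O(w^{q-\varepsilon})$.*

*Proof.* Given $t$ graphs on $[n]$, let $N=\lceil t^{1/q}\rceil$. After repeating graphs if necessary, index them as $G_{\mathbf i}$ with $\mathbf i=(i_1,\dots,i_q)\in[N]^q$.

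For $j\in[q]$ and $v\in[n]$, create a variable $X_{j,v}$ with domain $[N]\times[3]$. Use nogoods of size two to require that variables with the same $j$ agree in their first component, and that variables with the same $v$ agree in their second component. The assignments that remain are exactly those of the form
$$X_{j,v}=(i_j,\chi(v)),\qquad \mathbf i\in[N]^q,\quad \chi:[n]\to[3].$$

For every $\mathbf i$, every edge $uv$ of $G_{\mathbf i}$ and every $\gamma\in[3]$, add the nogood consisting of the $q$ atoms
$$X_{1,u}=(i_1,\gamma),\quad X_{2,v}=(i_2,\gamma),\quad\dots,\quad X_{q,v}=(i_q,\gamma).$$
The assignment given by $(\mathbf i,\chi)$ avoids all these nogoods if and only if $\chi$ is a proper coloring of $G_{\mathbf i}$.

We have $m=qn$ and $D=3N$, so $w=O(t^{1/q}n^{a-1})$. Proposition 1 completes the proof. ∎

*Proof of Theorem 3.* For $\Delta\in\{2,3\}$, we have $\kappa(\Delta)=\Delta$. Regard a $\Delta$-Hitting Set instance as a $(\Delta,1)$-formula without negative clauses. Lemma 4 increases the solution size by one, so the claim follows from Proposition 2.

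For $\Delta\ge4$, take $a=\lceil\Delta/2\rceil+1$ and $b=\lfloor\Delta/2\rfloor$. Then $a\ge3$, $b\ge2$, $a+b=\Delta+1$, and
$$q=(a-1)b=\lfloor\Delta^2/4\rfloor=\kappa(\Delta).$$
Given an instance $J$ of $q$-CSP, apply Lemma 5 and then Lemma 4, and set $k=w+b$. If $J$ has a solution, the data set has a center of size at most $k$. Otherwise it has no center. A compression as in the theorem would therefore compress $J$ to $O(w^{q-\varepsilon})$ bits, and Lemma 6 applies. ∎

**Corollary 7.** *Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, EC-BHC has no kernel of size $f(\Delta)\,k^{o(\Delta^2)}$ for any function $f$. In particular, it has no polynomial kernel parameterized by $k+\Delta$.*

If the reduced instance must be a subset of the training data with the same $k$, no complexity assumption is needed.

**Theorem 8.** *For every $\Delta\ge2$ and all sufficiently large $k$, there is a no-instance $(V,k)$ of EC-BHC$_\Delta$ containing $\Omega(k^{\kappa(\Delta)})$ vectors such that deleting any one of them gives a yes-instance.*

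*Proof.* For $\Delta\le3$, apply Lemma 4 with $(a,b)=(\Delta,1)$ to the positive clauses formed by all $\Delta$-subsets of a set of size $k-1+\Delta$. Every model has size at least $k$, so every center has size at least $k+1$. If one clause is removed, its complement is a model of size $k-1$ and gives a center of size $k$.

For $\Delta\ge4$, take $a,b,q$ as in the proof of Theorem 3 and let
$$D=\left\lfloor\frac{k-q^{a-1}-b}{2q}\right\rfloor.$$
Let $J$ have $q$ variables with domain $[D]$, and make all $D^q$ complete assignments nogoods. The data set given by Lemmas 5 and 4 has no center. Each nogood contributes its own red vector. Deleting that vector gives the data set of a solvable instance, which has a center of size at most $2qD+q^{a-1}+b\le k$. ∎

## 4 Kernels for EC-BHC

### 4.1 The Number of Training Vectors

We now match both lower bounds.

**Theorem 9.** *Given an instance $(V,k)$ of EC-BHC$_\Delta$, one can compute in polynomial time a set $V'\subseteq V$ of $O(k^{\kappa(\Delta)})$ vectors such that every center of $V'$ of size at most $k$ contains a center of $V$. Consequently, $V$ and $V'$ have the same inclusion-minimal centers of size at most $k$, and EC-BHC$_\Delta$ has a kernel of $O(k^{\kappa(\Delta)}\log k)$ bits.*

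The first step shows that the trade-off $a+b=\Delta+1$ of Lemma 4 holds for every data set, including those with vectors of different sizes.

**Lemma 10.** *For each $\theta\in\{1-\Delta,\dots,\Delta\}$, one can associate a set of clauses with each colored vector of size at most $\Delta$ so that the following holds. Let $\varphi_\theta(V)$ be the conjunction of the clauses of the vectors in $V$.*

1. *A set $C$ is a center of $V$ if and only if it is a model of $\varphi_\theta(V)$ for some $\theta$.*
2. *$\varphi_\theta(V)$ is an $(a,b)$-formula, where $b=\lceil(\Delta+\theta)/2\rceil\in[\Delta]$ and $a=\Delta+1-b$.*

*Proof.* The values $s_C(v)$ are integers in $[-\Delta,\Delta]$. Hence $C$ is a center exactly when, for some $\theta$ in the stated range, blue vectors have $s_C(v)\ge\theta$ and red vectors have $s_C(v)<\theta$. Put $t_v=\lceil(|v|+\theta)/2\rceil$. Then $s_C(v)\ge\theta$ is equivalent to $|v\cap C|\ge t_v$.

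For a blue vector $v$, take all its subsets of size $\max\{0,|v|-t_v+1\}$ as positive clauses. They express $|v\cap C|\ge t_v$. For a red vector $v$, take all its subsets of size $\max\{0,t_v\}$ as negative clauses. They express $|v\cap C|<t_v$. Note that an empty clause of either kind is never satisfied.

Finally, $t_v\le b$, and
$$|v|-t_v+1=\lfloor(|v|-\theta)/2\rfloor+1\le\lfloor(\Delta-\theta)/2\rfloor+1=a.\qquad∎$$

The sunflower lemma reduces the positive part of an $(a,b)$-formula to $O(k^a)$ variables. This still allows about $k^{ab}$ negative clauses. To reach $k^{(a-1)b}$, we find $O(k^{a-1})$ sets of variables, called *bricks*, such that only unions of bricks need to be considered as models.

**Lemma 11.** *A set of $m$-tuples, $m\ge1$, can be partitioned in polynomial time into at most $(m^2k)^{m-1}$ groups with the following properties. Each group has a* core *$I\subsetneq[m]$ of positions at which all its tuples agree. Call the set of entries of a tuple at positions outside $I$ its* petal. *Each group is either*

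- large: *it contains $k+1$ specified tuples with pairwise disjoint petals; or*
- small: *$|I|=m-1$ and the group has at most $k$ tuples.*

*Proof.* Start with a single group and $I=\emptyset$. To process a group, greedily choose a maximal set of tuples with pairwise disjoint petals.

If at least $k+1$ tuples are chosen, the group is large. Otherwise, suppose first that $|I|=m-1$. Distinct tuples then have disjoint petals, so all were chosen and the group is small.

In the remaining case, the union $Y$ of the chosen petals has at most $mk$ elements and meets every petal. Assign each tuple to a pair $(j,y)$ such that $j\notin I$, $y\in Y$, and its $j$-th entry is $y$. This splits the group into at most $m^2k$ parts. Process the part for $(j,y)$ with core $I\cup\{j\}$. There are at most $m-1$ levels of splitting. ∎

The *representatives* of a large group are its $k+1$ specified tuples. The representatives of a small group are all its tuples. In total there are $O(k^m)$ representatives. We call the entries at core positions *core variables*, and for a small group $G$ we write $L(G)$ for the union of its petals.

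Any set of size at most $k$ misses the petal of some representative of each large group. If it meets all the representatives, it therefore contains a core variable of the group. Writing sets as tuples and treating each size separately, we recover a standard fact.

**Observation 12.** *From a family of sets of size at most $m$, where $m\ge0$, one can select in polynomial time $O(k^m)$ members that have the same hitting sets of size at most $k$ as the whole family.* (If the family contains the empty set, select only that set.)

**Lemma 13.** *Let $a,b\ge1$. Given an $(a,b)$-formula $\varphi$ and $k$, one can compute in polynomial time a subformula $\varphi'$ with $O(k^a)$ positive and $O(k^{(a-1)b})$ negative clauses, such that every model of $\varphi'$ of size at most $k$ contains a model of $\varphi$.*

*Proof.* If $\varphi$ has an empty clause, keep only that clause. Otherwise, write the positive clauses as tuples, apply Lemma 11 to each clause size, and keep all representatives.

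Let $W$ be the set of all core variables. The bricks are the singletons $\{u\}$ with $u\in W$ and the sets $L(G)$ for small groups $G$. There are $O(k^{a-1})$ bricks. For every collection of at most $b$ bricks, keep one negative clause contained in their union, if such a clause exists. This defines $\varphi'$ and gives the size bounds.

Let $H$ be a model of $\varphi'$ with $|H|\le k$. Define
$$H'=(H\cap W)\ \cup\ \bigcup\{L(G): G\text{ is small and has no core variable in }H\}.$$
This is a union of bricks. Every clause of a small group was kept, so $H'\subseteq H$.

If a group has a core variable in $H$, that variable is in $H'$ and satisfies all clauses of the group. This covers every large group. For each remaining group $G$, we have $L(G)\subseteq H'$. Hence $H'$ satisfies all positive clauses of $\varphi$.

Suppose that $H'$ contains a negative clause $Q$ of $\varphi$. Then $Q$ is covered by at most $b$ bricks contained in $H'$. For these bricks we kept a negative clause $Q'$ contained in their union. Thus $Q'\subseteq H'\subseteq H$, contradicting the choice of $H$. ∎

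*Proof of Theorem 9.* Apply Lemma 13 to each $\varphi_\theta(V)$, obtaining $\varphi'_\theta$. For each $\theta$ and each clause of $\varphi'_\theta$, put into $V'$ a vector that produces this clause. Also add one vector of each color. Since $a\le\Delta$ and $(a-1)+b=\Delta$, we have $|V'|=O(k^{\kappa(\Delta)})$.

A center of $V'$ of size at most $k$ satisfies $\varphi_\theta(V')$ for some $\theta$, and hence satisfies $\varphi'_\theta$. It therefore contains a model of $\varphi_\theta(V)$, which is a center of $V$. Conversely, every center of $V$ is a center of $V'$. The claim about minimal centers follows from these two facts.

Coordinates used by no vector of $V'$ do not affect $s_C$ on $V'$ and can be deleted. At most $\Delta|V'|$ coordinates remain, so each vector takes $O(\log k)$ bits. ∎

### 4.2 The Dimension

A kernel that re-encodes the data can have far fewer coordinates than vectors. As usual, such a kernel may change the value of $k$.

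**Theorem 14.** *For every $\Delta\ge3$, EC-BHC$_\Delta$ has a kernel of dimension $O(k^{\Delta/4+4})$. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, it has no kernel of dimension $O(k^{\kappa(\Delta)/\Delta-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* An instance of dimension $d$ can be written in $O(d^\Delta)$ bits: cap the parameter at $d$, and record whether each vector of size at most $\Delta$ is blue, red or absent. The lower bound thus follows from Theorem 3.

For the upper bound, we construct a $\Delta$-CNF formula with few variables. Following Sheng and Xiao (2026), we store a solution as a list of identifiers and test positive clauses by evaluating polynomials. Negative clauses need a different test, which is responsible for the term $\Delta/4$.

Compute the formulas $\varphi'_\theta$ as above and discard those with an empty clause. If none remains, output a fixed no-instance. Fix a remaining $\theta$, with widths $a$ and $b$. Let $U$ be the set of the $O(k^a)$ variables in the positive clauses of $\varphi'_\theta$. Delete the negative clauses not contained in $U$, and call the result $\psi_\theta$. Then $\varphi_\theta(V)$ has a model of size at most $k$ if and only if $\psi_\theta$ has one that is contained in $U$.

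Choose a prime $p=O(k)$ with $p>ak$ and $p^a>|U|$. Identify the elements of $U$ with distinct polynomials of degree less than $a$ over $\mathbb F_p$. A list $h_1,\dots,h_k$ of polynomials of degree less than $a$ represents the set $U\cap\{h_1,\dots,h_k\}$. The sets represented in this way are exactly the subsets of $U$ of size at most $k$.

Put $g=\lceil ab/\Delta\rceil$, so that $1\le g\le a$. Build a Boolean circuit whose inputs are a switch $\sigma_\theta$ and the coefficients of $h_1,\dots,h_k$, written in binary and read modulo $p$. It has two kinds of outputs.

- For $\xi,\eta\in\mathbb F_p$, the output $A(\xi,\eta)$ is true when $\sigma_\theta=1$ and $h_i(\xi)\ne\eta$ for all $i$.
- Let $E$ be a set of at most $g$ conditions of the form "coefficient $j$ of $h_i$ equals $\eta$" that involves at most two indices $i$. The output $B(E)$ is true when $\sigma_\theta=1$ and all conditions in $E$ hold.

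The circuit needs $O((k^3+k^{g+2})\operatorname{polylog}k)$ gates of fan-in at most two. Since $ab\le(\Delta+1)^2/4$, we have $g<\Delta/4+2$. The number of gates is therefore $O(k^{\Delta/4+4})$.

For each positive clause $\{u_1,\dots,u_\ell\}$ of $\psi_\theta$ and all $\xi_1,\dots,\xi_\ell\in\mathbb F_p$, add the clause
$$\neg A(\xi_1,u_1(\xi_1))\lor\dots\lor\neg A(\xi_\ell,u_\ell(\xi_\ell)).$$
Distinct polynomials agree in fewer than $a$ points, and $p>ak$. So, when $\sigma_\theta=1$, a polynomial $u$ is absent from the list exactly when $A(\xi,u(\xi))$ holds for some $\xi$. The added clauses then say that some $u_j$ is in the list.

For each negative clause $\{u_1,\dots,u_\ell\}$ and all $i_1,\dots,i_\ell\in[k]$, list in order the $a\ell$ coefficient conditions expressing
$$h_{i_1}=u_1,\quad\dots,\quad h_{i_\ell}=u_\ell.$$
Cut this list into consecutive runs $E_1,\dots,E_s$ of length $g$, the last possibly shorter. We have $s\le\Delta$ because $a\ell\le g\Delta$. Each run involves at most two indices because $g\le a$. Add the clause $\neg B(E_1)\lor\dots\lor\neg B(E_s)$. When $\sigma_\theta=1$, these clauses say that some $u_j$ is absent from the list.

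If $\sigma_\theta=0$, all the added clauses hold. Carry out the construction for every remaining $\theta$ on disjoint variables, and add gates requiring some switch to be on. Express each gate by one new variable and clauses of width at most three. The result is a $\Delta$-CNF formula on $n=O(k^{\Delta/4+4})$ variables that is satisfiable exactly when $(V,k)$ is a yes-instance.

Finally, regard the $2n$ literals as elements. Take each clause and each pair of complementary literals as a set to be hit. This family has a hitting set of size at most $n$ if and only if the formula is satisfiable. Lemma 4 with $(a,b)=(\Delta,1)$ turns it into an equivalent instance with parameter $n+1$ and dimension $2n+\Delta+1$. ∎

## 5 An Optimal Kernel for Mergeable Min Ones Problems

Let $\Gamma$ be a finite set of Boolean relations. Min Ones SAT$(\Gamma)$ asks whether a conjunction of constraints over $\Gamma$ has a model of size at most $k$. Variables may repeat within a constraint.

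Kratsch and Wahlström (2010) call a relation $R$ *mergeable* if, for all $\alpha,\beta,\gamma,\delta\in R$,
$$\alpha\wedge\delta\le\beta\le\alpha\ \text{ and }\ \beta\wedge\gamma\le\delta\le\gamma\quad\Longrightarrow\quad\alpha\wedge(\beta\vee\gamma)\in R.\tag{4}$$
All operations and comparisons are coordinatewise. A language is mergeable if all its relations are.

**Theorem 15.** *Let $\rho\ge2$. For every finite mergeable language $\Gamma$ of arity at most $\rho$, Min Ones SAT$(\Gamma)$ has a kernel consisting of $O(k^{\rho(\rho-1)})$ of the input constraints. For one such language, there is no compression of size $O(k^{\rho(\rho-1)-\varepsilon})$ for any $\varepsilon>0$, unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

We need one structural fact. Split the positions of $R$ into core and petal positions, and write tuples as $(x,y)$ accordingly. Let
$$R^\circ=\{(x,y)\in R:(x,0)\in R\}.$$
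For petal positions $i$ and $j$, write $i\Rightarrow j$ if $y_i\le y_j$ for all $(x,y)\in R^\circ$. The following is essentially Lemma 3 in the arXiv version of Kratsch and Wahlström's paper. We include a proof for completeness.

**Lemma 16.** *Let $R$ be mergeable, let $(x,y)\in R^\circ$, and let $y'\le y$. If $y'_i\le y'_j$ whenever $i\Rightarrow j$, then $(x,y')\in R$.*

*Proof.* We use two closure properties.

First, if $(x,z),(x^*,z^*)\in R^\circ$, then $(x,z\wedge z^*)\in R^\circ$. This is (4) applied to $(x,z),(x,0),(x^*,z^*),(x^*,0)$.

Second, if $(x,z),(x,z^*)\in R^\circ$ and $z,z^*\le y$, then $(x,z\vee z^*)\in R^\circ$. This is (4) applied to $(x,y),(x,z),(x,z^*),(x,z\wedge z^*)$.

The claim is immediate if $y'=0$. Otherwise, fix $i$ with $y'_i=1$. For each $j$ with $y'_j=0$, we have $i\not\Rightarrow j$, so some tuple of $R^\circ$ is one at $i$ and zero at $j$. Intersect $y$ with the petal parts of these tuples. By the first property, this gives $(x,y^{(i)})\in R^\circ$ with $y^{(i)}\le y'$ and $y^{(i)}_i=1$. The join of the $y^{(i)}$ is $y'$, so the second property finishes the proof. ∎

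*Proof of Theorem 15.* For the lower bound, let $\Gamma$ consist of the positive and negative clauses of width at most $\rho$. These are mergeable, since the tuple produced by (4) lies between $\beta$ and $\alpha$. For $\rho\ge3$, apply Lemmas 5 and 6 with $a=b=\rho$. For $\rho=2$, apply Proposition 2.

For the upper bound, let $\varphi$ be the input formula. We mark constraints in three steps and output the conjunction $\varphi'$ of the marked constraints.

*Step 1.* For each $R\in\Gamma$, apply Lemma 11 to the scopes of the $R$-constraints, and mark all representatives. Let $W$ be the set of core variables. Call the singletons $\{u\}$ with $u\in W$ and the sets $L(G)$ of the small groups *seeds*. There are $O(k^{\rho-1})$ seeds.

*Step 2.* Form a directed multigraph on the variables. For each constraint in a large group, and each pair $i\Rightarrow j$ for the relation and core of that group, add an arc from the constraint's $i$-th variable to its $j$-th variable. Call the constraint the *witness* of this arc.

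Grow each seed as follows. While the current set has at most $k$ elements and some arc leaves it, add the head of that arc and mark its witness. If the final set has at most $k$ elements, call it a *brick*. No arc leaves a brick. Steps 1 and 2 mark $O(k^\rho)$ constraints.

*Step 3.* Express each constraint of $\varphi$ by one clause for each tuple its relation excludes. Write a clause as $(Q,P)$, where $Q$ is its set of negated variables and $P$ is its set of unnegated variables. Then $|Q|+|P|\le\rho$.

For each $\ell\in\{0,\dots,\rho\}$ and each $\ell$-tuple of bricks, consider the clauses $(Q,P)$ with $Q$ contained in the union of these bricks and $|P|\le\rho-\ell$. Apply Observation 12 to their sets $P$. For each selected set, choose one of these clauses that gives rise to it, and mark its constraint. The number of marks in this step is
$$\sum_{\ell=0}^{\rho}O\big(k^{\ell(\rho-1)}\,k^{\rho-\ell}\big)=O\big(k^{\rho(\rho-1)}\big).$$

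*Correctness.* Every model of $\varphi$ is a model of $\varphi'$. Conversely, let $H$ be a model of $\varphi'$ with $|H|\le k$. We construct a model $H'\subseteq H$ of $\varphi$.

For a group $G$ with relation $R$, let $x_G$ be the tuple of values of $H$ at its core positions. If $G$ is large, then $H$ misses the petal of some representative, so $(x_G,0)\in R$. The values of $H$ on any marked constraint of $G$ therefore form a tuple in $R^\circ$. It follows that no arc with a marked witness leaves $H$.

Call a seed *active* if it is $\{u\}$ with $u\in H\cap W$, or if it is $L(G)$ for a small group $G$ with $(x_G,0)\notin R$. All constraints of small groups are marked, so every active seed is contained in $H$. Its growth in Step 2 stays inside $H$ and hence ends in a brick.

Let $H'$ be the union of the bricks grown from active seeds. Then $H'\subseteq H$, the two sets agree on $W$, and no arc leaves $H'$.

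We first check that $H'$ satisfies $\varphi'$. For a marked constraint in a large group, this follows from Lemma 16. For a constraint in a small group $G$, either $H'$ and $H$ agree on it, or its petal variable lies in $H\setminus H'$. In the second case $L(G)$ is not active, so $(x_G,0)\in R$ and the constraint is satisfied.

Now suppose that $H'$ violates a clause $(Q,P)$ of $\varphi$, that is, $Q\subseteq H'$ and $P\cap H'=\emptyset$. Put $\ell=|Q|$ and cover $Q$ by an $\ell$-tuple of bricks contained in $H'$. The clause $(Q,P)$ was considered for this tuple in Step 3. Each clause $(Q',P')$ chosen for the tuple has $Q'\subseteq H'$ and is satisfied by $H'$, so $H'$ meets $P'$. By Observation 12, $H'$ also meets $P$, a contradiction. ∎

## 6 Concluding Remarks

For bounded data conciseness, the fixed-parameter algorithm of Eiben et al. can be strengthened to a polynomial kernel. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, the best exponent is exactly $\max\{\Delta,\lfloor\Delta^2/4\rfloor\}$. Deleting training vectors already achieves this exponent, so re-encoding the data cannot lower it.

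Two questions remain open. Theorem 14 determines the exponent of the dimension only up to an additive constant. In particular, we do not know whether near-linear dimension is possible for $\Delta=4$. Also, Theorem 15 is tight for the worst language of each arity, but it does not give the optimal exponent for each individual mergeable language.
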